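# The Price of Support Assurance in Compressive Sensing: $s^{3/2}$ Measurements for a Fixed Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xiong ask two things of a compressive sensing decoder that works with a known, fixed matrix. Its reported support should have false discovery rate (FDR) at most $q$, and its reconstruction error should scale with the size of the true support. We determine, up to logarithmic factors, how many measurements are needed to meet both demands for every signal with at most $s$ nonzero entries. For fixed $q$, the answer is $s^{3/2}$. The lower bound holds for every matrix with normalized columns and at most half as many rows as columns, and for every decoder. The upper bound is attained by a polynomial-time decoder and a matrix that spends a constant fraction of its energy on about $s$ rows. Gaussian matrices and all unit-norm tight frames need about $s^2$ measurements, so they are polynomially suboptimal. We also find the amplitude at which $k$ nonzero entries become discoverable. The main tool is a total variation form of Maurey's approximation lemma, in which the admissible $\ell_1$ radius grows from $s^{1/2}$ to $s^{3/4}$.

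## 1 Introduction

Compressive sensing recovers a sparse vector $x\in\mathbb R^n$ from $m<n$ observations

$$y=Ax+w,\qquad w\sim\mathcal N(0,I_m),\qquad \|A_j\|\le 1\ \text{ for every column } j. \tag{1}$$

With order $s\log(en/s)$ measurements, one matrix and one decoder achieve squared error $O(\|x\|_0\log n)$ for every signal with $\|x\|_0\le s$ [2]. This guarantee does not say whether the reported nonzero entries are real.

Zhang and Xiong [1] propose *support-assured* recovery, which adds finite-sample FDR control to such an error bound. Their theory treats $A$ as fixed, as is appropriate for a sensor that is built once and reused. It does not give the number of measurements that this goal requires, for two reasons.

- **Signal-dependent hypotheses.** Their recovery theorems assume conditions on the unknown signal and on the selected set.
- **Degenerate knockoffs.** If $m<n$, then $\lambda_{\min}(A^\top A)=0$. Their Algorithm 1 then returns $\tilde A=A$, and all its statistics vanish. Their experiments use model-X knockoffs, whose guarantee averages over a random matrix.

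This leaves a design question. *How many rows must a fixed matrix have if some decoder is to deliver both guarantees on all $s$-sparse signals, and which matrices are best?* Our contributions are as follows.

- **A lower bound for every matrix.** If $m\le n/2$, then order $s^{3/2}/\log n$ measurements are necessary.
- **A matching construction.** The procedure **AuditCS** needs $s^{3/2}$ measurements up to logarithms. It runs in polynomial time, requires no lower bound on the nonzero entries, and extends to an unknown noise level.
- **A separation between designs.** Gaussian matrices, random sign matrices and unit-norm tight frames need order $s^2/\log^2 n$ measurements.
- **A discovery threshold.** FDR control over $s$-sparse signals forces $k$ entries to have squared amplitude about $s^{3/2}/(m\max\{1,qk\})$ before they can be reliably discovered.

The exponent has a short explanation. Some column of $A$ is a combination of other columns with $\ell_1$ norm about $\sqrt m$. An $s$-sparse vector of energy $\sqrt s$ can escape detection, and its $\ell_1$ norm can reach $s^{3/4}$. Hence $s$ weak entries can imitate one entry of size $s^{3/4}/\sqrt m$. Section 4 makes this precise.

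## 2 Related Work

### 2.1 Compressive Sensing and Coordinatewise Inference

The closest earlier results find a quadratic barrier. Cai and Guo [3] study random Gaussian designs with unknown covariance and noise level. For $s\le n^\gamma$ with $\gamma<1/2$, they show that a confidence interval for one coefficient, valid over $s$-sparse signals, has the parametric length only if $s\lesssim\sqrt m/\log n$. This holds even at much sparser signals.

Chen, Li, Tian and Zhu [4] show that variable selection with Gaussian matrices needs order $s^2$ measurements when both signal and noise may depend on the matrix. Armstrong, Kolesár and Kwon [5] develop near-optimal fixed-design inference over convex parameter sets, by widening intervals according to the worst-case bias.

### 2.2 Knockoffs and FDR Control with Few Measurements

Fixed-X knockoffs [6] require at least as many observations as variables, and Li and Fithian [7] identify limits to their power. Model-X knockoffs [8] allow $m<n$, but do not control the FDR conditionally on $A$. Without a sparsity restriction, fixed-design tests can have trivial power when $m<n$ [9, Appendix C.1].

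One can also screen variables on part of the data and test on the rest [10, 11]. Validity for the true support is then obtained by assuming that screening misses no nonzero entry.

### 2.3 Residual Tests and Sparse Approximation

Our upper bound combines known devices. Held-out residuals were used to assess reconstruction error by Ward [12], and to build adaptive confidence balls by Nickl and van de Geer [13]. Our screening step is iterative hard thresholding [14]. Its ability to find the support of strong signals under restricted isometry is known [15], and we include a short proof for our variant. Selection is by a step-up rule in the style of [16], with an allowance for bias as in [5].

The lower bound uses Maurey's sampling argument [17], greedy column selection by residuals (compare [18]), and the truncated second moment method [19].

### 2.4 Discussion

The works above take the design or its distribution as given. We optimize over the matrix as well as the decoder, and this changes the exponent from $2$ to $3/2$. The models of [3, 4] differ from ours, so there is no contradiction. To our knowledge, the exponent $3/2$, the suboptimality of tight frames for this task, and the approximation result in Lemma 3 are new.

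## 3 AuditCS: Framework and Algorithm

### 3.1 Framework Overview

AuditCS divides the measurements into three blocks. The first proposes a candidate set $T$. The second audits the proposal by bounding the signal energy outside $T$. The third estimates the entries in $T$, and the audit bounds the bias of these estimates. The proposal is therefore allowed to miss nonzero entries.

### 3.2 Measurement Construction

Take $B_1,B_2\in\mathbb R^{r\times n}$ and $D\in\mathbb R^{(m-2r)\times n}$ with unit columns, and set

$$A=\frac1{\sqrt3}\begin{bmatrix}B_1\\B_2\\D\end{bmatrix}. \tag{2}$$

With $u=x/\sqrt3$, the observations are

$$y_1=B_1u+w_1,\qquad y_2=B_2u+w_2,\qquad y_3=Du+w_3 .$$

A residual sum of squares over $r$ rows fluctuates by order $\sqrt r$, so the audit is most precise when $r$ is small. The bias of least squares is smallest when $D$ has many rows. We will therefore take $r\asymp s\log(en/s)$ and give all remaining rows to $D$.

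### 3.3 FDR-Controlled Support Recovery and Signal Estimation

Put

$$\ell=\log(16/q),\qquad \lambda=2\sqrt{\ell+\log n},\qquad h_i=\lfloor qi/2\rfloor+1 .$$

Let $\Psi$ zero all entries of modulus at most $2\lambda$ and then keep the $s$ largest entries in modulus. Ties are broken by index throughout. The input $\delta$ is a bound on the restricted isometry constant of $D$ (Assumption 1).

**Algorithm 1 (AuditCS).**

1. *Screen.* Starting from $u^{(0)}=0$, perform $\lceil\log_2(1+\|y_1\|/\lambda)\rceil$ iterations of
$$u^{(\nu+1)}=\Psi\big(u^{(\nu)}+B_1^\top(y_1-B_1u^{(\nu)})\big).$$
Let $T$ be the support of the last iterate.
2. *Audit.* Let $Q$ be the residual sum of squares from regressing $y_2$ on $(B_2)_T$. Set
$$R^2=3\big(Q-(r-|T|)+7\sqrt{r\ell}\big)_+,\qquad \Delta=2\delta R .$$
3. *Score.* Compute $z=(D_T^\top D_T)^{-1}D_T^\top y_3$ and $W_j=|z_j|-\lambda$ for $j\in T$. Sort the scores as $W_{(1)}\ge W_{(2)}\ge\cdots$.
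4. *Select.* Let $\hat k$ be the largest $i\le |T|$ with $W_{(i)}>\Delta/\sqrt{h_i}$, or $0$ if there is none. Let $\hat S$ index the $\hat k$ largest scores.
5. *Reconstruct.* Return $\hat x_j=\sqrt3\,z_j$ for $j\in\hat S$, and $\hat x_j=0$ otherwise.

### 3.4 Discussions

**Remark 1 (Practical considerations).**

- **Cost.** Each screening iteration takes $O(rn)$ operations, and the regressions take $O(ms^2)$.
- **Equal row norms.** Rows of unequal norm can be avoided. Suppose $3r$ divides $m$, and use entries $\pm1/\sqrt m$. Repeat each of the first $2r$ sign patterns $m/(3r)$ times, and take normalized sums of the repeated readings. This gives an experiment of the form (2) in which $D$ has $m/3$ rows. For support assurance, repeating measurements can thus be better than taking fresh random ones.

## 4 Main Results

We use the following setting. The letters $c,C$ denote positive absolute constants, which may change from line to line.

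1. **Parameters.** Model (1) holds with $m\le n/2$, $4\le s\le n/3$ and $1/n\le q\le1/10$. Write $L=\log(en/s)$ and $k_q=\max\{1,qk\}$.
2. **Decoders.** A decoder is any measurable, possibly randomized, map $y\mapsto\hat x$. It may depend on $A$, $s$ and $q$. Write $S=\operatorname{supp}x$ and $\hat S=\operatorname{supp}\hat x$. All guarantees for decoders hold $A$ fixed.
3. **Assurance.** A decoder is *assured* if
$$\mathbb E_x\frac{|\hat S\setminus S|}{|\hat S|\vee1}\le q\qquad\text{whenever }\|x\|_0\le s .$$
The ratio is the false discovery proportion (FDP).
4. **Adaptivity.** For $K\ge1$, a decoder is *$K$-adaptive* if
$$\mathbb P_x\big(\|\hat x-x\|^2\le K\|x\|_0\log n\big)\ge0.9\qquad\text{whenever }\|x\|_0\le s .$$
With the noise variance $\sigma^2/m$ used in [1], this is their error rate $\sigma\sqrt{|S|\log n/m}$.
5. **Power.** The power at $x\neq0$ is $\mathbb E_x|\hat S\cap S|/|S|$. Let $\tau_*(k)$ be the infimum of those $\tau$ for which some matrix and some assured decoder have power at least $1/2$ at every signal with exactly $k$ nonzero entries, all of modulus at least $\tau$.
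6. **Flat matrices.** For $\kappa\ge1$, a matrix is *$\kappa$-flat* if some $2m$ of its columns form a submatrix of squared operator norm at most $\kappa$.

The following proposition summarizes the results.

**Proposition 1 (Measurement cost of support assurance).** *There is an absolute constant $K_0$ for which the following hold.*

1. ***Sufficiency.*** *AuditCS is assured and $K_0$-adaptive for some matrix with unit columns if*
$$m\ge C\left(\frac{(sL)^{3/2}\sqrt{\log(1/q)}}{\log n}+\frac{sL\log(es)}q\right).$$
2. ***Necessity.*** *If any matrix admits an assured $K$-adaptive decoder, then*
$$m\ge\frac{c\,s^{3/2}}{K\log n}.$$
3. ***Standard matrices.*** *If a $\kappa$-flat matrix admits such a decoder, then*
$$m\ge \frac{c\,s^2}{(\kappa K\log n)^2}.$$
*Conversely, suppose $3\mid m$ and $m\ge C(s^2\log(1/q)+sL\log(es)/q)$. Then a matrix of independent uniform entries $\pm1/\sqrt m$ admits an assured $K_0$-adaptive decoder with probability at least $1-3e^{-sL}$.*
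4. ***Discovery threshold.*** *If $m\ge CsL$ and $1\le k\le s/4$, then*
$$\frac{c\,s^{3/2}}{m\,k_q}\le\tau_*(k)^2\le C\left(\log n+\frac{(sL)^{3/2}\sqrt{\log(1/q)}}{m\,k_q}\right).$$

For fixed $q$, the count in part 1 is $O(s^{3/2}\log n)$. Part 4 is sharp up to constants when $q$ is fixed, $s$ is a small fixed fraction of $n$, and $k\le\sqrt n/\log n$. In that regime $\tau_*(k)^2\asymp\sqrt n/k$.

### 4.1 FDR Control and Reconstruction Error

For a matrix $B$, let $\delta_{3s}(B)=\max_{|U|\le3s}\|B_U^\top B_U-I\|_{\rm op}$.

**Assumption 1 (Design and noise).**

- **(A1.1)** The matrix has the form (2), with $r\ge16\ell$.
- **(A1.2)** $\delta_{3s}(B_1)\le1/8$, $\delta_{3s}(B_2)\le1/8$ and $\delta_{3s}(D)\le\delta\le1/8$.
- **(A1.3)** The noise is $\mathcal N(0,vI_m)$, where $v\in(0,1]$ and $v\ge1-4\sqrt{\ell/r}$.

Model (1) has $v=1$. The slack in (A1.3) is needed only for Remark 2.

**Theorem 2 (Guarantees for AuditCS).** *Suppose Assumption 1 holds and $k=\|x\|_0\le s$. With probability at least $1-3q/8$, all of the following hold.*

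*(a) The FDP is at most $q/2$.*

*(b) The reconstruction satisfies*
$$\|\hat x-x\|^2\le Ck\left[\lambda^2\Big(1+\frac{\delta^2\log(es)}q\Big)+\delta^2\sqrt{r\ell}\right].$$

*(c) If $\min_{j\in S}x_j^2\ge C(\lambda^2+\delta^2\sqrt{r\ell}/k_q)$, then $\hat S=S$.*

*In particular, AuditCS is assured.*

We first prove two lemmas about the missed signal $\rho=\|u_{T^c}\|$. A centered Gaussian variable of variance at most $2$ exceeds $\lambda$ in modulus with probability at most $2e^{-\ell}/n$.

**Lemma 1 (Screening).** *Let $S_{\rm w}=\{j\in S:|u_j|<5\lambda\}$. With probability at least $1-2e^{-\ell}$, we have $\rho\le18\lambda\sqrt{|S_{\rm w}|}$.*

*Proof of Lemma 1.* Let $u^\circ$ be the least squares fit to $y_1$ supported on $S$, and put $g=B_1^\top(y_1-B_1u^\circ)$. Then $g_S=0$. The variables $u_j^\circ-u_j$ for $j\in S$ and $g_j$ for $j\notin S$ are centered Gaussian with variance at most $8/7$. We work on the event that all $n$ of them have modulus at most $\lambda$.

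The argument of $\Psi$ at step $\nu$ equals
$$u^\circ+g+f,\qquad f=(I-B_1^\top B_1)(u^{(\nu)}-u^\circ).$$
Let $\varphi$ be this vector after the entries of modulus at most $2\lambda$ are zeroed. We claim that
$$|\varphi_j-u_j^\circ|\le2|f_j|+2\lambda\mathbf 1\{j\in S_{\rm w}\}. \tag{3}$$
There are three cases to check.

- If $j\notin S$ and the entry survives, then $|f_j|>\lambda\ge|g_j|$, so the error is at most $2|f_j|$.
- If $j\in S$ and the entry survives, the error is $|f_j|$.
- If $j\in S$ and the entry is zeroed, the error is $|u_j^\circ|\le|f_j|+2\lambda$. For $j\notin S_{\rm w}$ we also have $|u_j^\circ|\ge4\lambda$, and hence $|u_j^\circ|\le2|f_j|$.

Put $U=S\cup\operatorname{supp}u^{(\nu+1)}$. The vector $u^{(\nu+1)}$ is a best $s$-sparse approximation of $\varphi_U$, and $|U\cup\operatorname{supp}u^{(\nu)}|\le3s$. By (3) and (A1.2),
$$\|u^{(\nu+1)}-u^\circ\|\le2\|(\varphi-u^\circ)_U\|\le\tfrac12\|u^{(\nu)}-u^\circ\|+4\lambda\sqrt{|S_{\rm w}|}.$$
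Since $\|u^\circ\|\le2\|y_1\|$, the last iterate is within $2\lambda+8\lambda\sqrt{|S_{\rm w}|}$ of $u^\circ$.

If $S_{\rm w}$ is empty, every entry of $u^\circ$ on $S$ has modulus at least $4\lambda$. Then $S\subseteq T$ and $\rho=0$. Otherwise $\|u^\circ_{T^c}\|\le10\lambda\sqrt{|S_{\rm w}|}$. Using $|u_j|\le\frac54|u_j^\circ|$ on $S\setminus S_{\rm w}$ and $|u_j|<5\lambda$ on $S_{\rm w}$, we get $\rho\le17.5\lambda\sqrt{|S_{\rm w}|}$. ∎

**Lemma 2 (Audit).** *Given $y_1$, with probability at least $1-2e^{-\ell}$,*
$$\rho^2\le R^2\le6\rho^2+33\sqrt{r\ell}.$$

*Proof of Lemma 2.* Let $d=r-|T|$, and let $a$ be the distance from $B_2u$ to the column span of $(B_2)_T$. By (A1.2), $\frac78\rho^2\le a^2\le\frac98\rho^2$. The variable $Q/v$ is noncentral chi-squared with $d$ degrees of freedom and noncentrality $a^2/v$.

By [20, Lemma 8.1], such a variable $X$ with noncentrality $\beta$ satisfies
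$$-2\sqrt{(d+2\beta)\ell}\le X-d-\beta\le2\sqrt{(d+2\beta)\ell}+2\ell \tag{4}$$
with probability at least $1-2e^{-\ell}$. We have $2\sqrt{(d+2\beta)\ell}\le2\sqrt{r\ell}+\beta/2+4\ell$, and $4\ell\le\sqrt{r\ell}$ by (A1.1). Also $0\le(1-v)d\le4\sqrt{r\ell}$ by (A1.3). Therefore
$$\tfrac12a^2-7\sqrt{r\ell}\le Q-d\le\tfrac32a^2+4\sqrt{r\ell}.$$
Substituting into the definition of $R$ proves the lemma. ∎

*Proof of Theorem 2.* Write $z=u_T+b+\zeta$, where
$$b=(D_T^\top D_T)^{-1}D_T^\top Du_{T^c},\qquad \zeta=(D_T^\top D_T)^{-1}D_T^\top w_3 .$$
By (A1.2), $\|b\|\le\delta\rho/(1-\delta)\le2\delta\rho$. Given $y_1$, the entries of $\zeta$ are centered Gaussian with variance at most $8/7$. Thus, with probability at least $1-6e^{-\ell}=1-3q/8$, both lemmas apply and $\|\zeta\|_\infty\le\lambda$. On this event,
$$\|b\|\le\Delta,\qquad \Delta^2\le C\delta^2\big(\lambda^2|S_{\rm w}|+\sqrt{r\ell}\big). \tag{5}$$

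(a) Every false discovery $j$ has $|b_j|\ge W_j>\Delta/\sqrt{h_{\hat k}}$. If there were $h_{\hat k}$ of them, then $\|b\|>\Delta$. So there are at most $h_{\hat k}-1\le q\hat k/2$. Accounting for the complementary event, the FDR is at most $q/2+3q/8\le q$.

(b) Part (a) gives $|\hat S|\le2k$, which settles the case $k=0$. Let $k\ge1$, and split the error $\hat x/\sqrt3-u$ into three pieces.

On $\hat S$, its norm is at most $\Delta+\lambda\sqrt{2k}$. Outside $T$, its norm is $\rho\le18\lambda\sqrt k$.

The remaining piece lies on $(S\cap T)\setminus\hat S$. An index $j$ in this set has some rank $i>\hat k$, so
$$|u_j|\le W_j+2\lambda+|b_j|\le\Delta/\sqrt{h_i}+2\lambda+|b_j| .$$
There are at most $k$ such indices, their ranks are distinct, and $h_i$ is nondecreasing. This piece therefore has norm at most $\Delta\sqrt{H_k}+2\lambda\sqrt k+\Delta$, where
$$1\le H_k=\sum_{i\le k}\frac1{h_i}\le\min\Big\{k,\frac{2\log(ek)}q\Big\}.$$
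Together with (5), this yields
$$\|\hat x-x\|^2\le C\big(k\lambda^2+H_k\delta^2k\lambda^2+H_k\delta^2\sqrt{r\ell}\big).$$
Use the logarithmic bound on $H_k$ in the second term, and $H_k\le k$ in the third.

(c) For large $C$, the set $S_{\rm w}$ is empty, so $S\subseteq T$ and $b=0$. Then $W_j\le0$ on $T\setminus S$ and $W_j\ge|u_j|-2\lambda$ on $S$. Since $h_k\ge k_q/2$, the hypothesis and (5) give $W_j>\Delta/\sqrt{h_k}$ on $S$. Hence $\hat S=S$. ∎

**Remark 2 (Unknown noise level).** Suppose the noise variance $\varsigma^2$ is unknown. Append $r$ zero rows to $A$, with observations $y_0$. Put $\alpha=\sqrt{\ell/r}\le1/4$ and $\hat\varsigma^2=\|y_0\|^2/(r(1-2\alpha))$. By (4), with probability at least $1-q/8$,
$$1\ge\frac{\varsigma^2}{\hat\varsigma^2}\ge\frac{1-2\alpha}{1+2\alpha+2\alpha^2}\ge\max\{1-4\alpha,\tfrac14\}.$$
Run AuditCS on $y/\hat\varsigma$ and multiply its output by $\hat\varsigma$. Given such a $y_0$, (A1.3) holds. So (a)–(c) hold in units of $\varsigma$ with probability at least $1-q/2$, and the FDR is still at most $q$.

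### 4.2 Limits of Support Recovery for Every Matrix

**Theorem 3 (Universal lower bound).** *Let $1\le k\le s/4$ and*
$$0<\tau^2\le\frac{c\,s^{3/2}}{m\,k_q}.$$
*For every matrix in model (1), there is a signal with exactly $k$ nonzero entries, each equal to $\pm\tau$, at which every assured decoder has power at most $0.45$.*

The proof imitates part of the signal by many weak entries placed elsewhere. Maurey's argument approximates $A\mu$ by the image of a $t$-sparse vector with Euclidean error $\|\mu\|_1/\sqrt t$. Noise hides this error when $\|\mu\|_1\ll t^{1/2}$. The next lemma reaches $t^{3/4}$ by keeping the approximation random and correcting it in the directions where it varies most.

**Lemma 3 (Sparse imitation in total variation).** *Let $A$ be a matrix of any size with columns of norm at most one, and let $w$ be standard Gaussian. For every vector $\mu$ and integer $t\ge1$, there is a random vector $Z$, independent of $w$, with $\operatorname{supp}Z\subseteq\operatorname{supp}\mu$ and $\|Z\|_0\le2t$, such that*
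$$d_{\rm TV}(AZ+w,\;A\mu+w)\le\frac{5\|\mu\|_1^2}{t^{3/2}}.$$

*Proof of Lemma 3.* We may assume $M=\|\mu\|_1>0$. Set $\eta=M/t$ and $\theta=t\eta^4=M^4/t^3$. The claimed bound is $5\sqrt\theta$, so we may also assume $\theta\le1/25$.

Draw an index $j$ with probability $|\mu_j|/M$, and put $a=\operatorname{sign}(\mu_j)A_j$. Then $A\mu=M\,\mathbb Ea$, and $\Sigma=\mathbb E\,aa^\top$ has trace at most one.

*Step 1: remove the directions of large variance.* Start with $F=\emptyset$. At each stage, let $\Pi$ be the projection onto the orthogonal complement of the columns $A_F$. While some $j\in\operatorname{supp}\mu$ satisfies
$$(\Pi A_j)^\top\Sigma(\Pi A_j)>\|\Pi A_j\|^2/t,$$
add $j$ to $F$ and update $\Pi$. The normalized residuals $\Pi A_j/\|\Pi A_j\|$ chosen along the way are orthonormal. Each contributes more than $1/t$ to $\operatorname{tr}\Sigma$, so the process stops with $|F|<t$.

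For the final $\Pi$, let $\Gamma=\operatorname{Cov}(\Pi a)\preceq\Pi\Sigma\Pi$. Then
$$\operatorname{tr}\Gamma\le1,\qquad \|\Gamma^{1/2}\Pi a\|^2\le1/t\quad\text{almost surely}. \tag{6}$$

*Step 2: sample and correct.* Draw independent indices $j_1,\dots,j_t$ as above, with associated vectors $a_1,\dots,a_t$. Set $Z_0=\eta\sum_i\operatorname{sign}(\mu_{j_i})e_{j_i}$. The vector $(I-\Pi)A(Z_0-\mu)$ lies in the span of $A_F$. Subtract from $Z_0$ its minimum-norm preimage supported on $F$, and call the result $Z$. Then $Z$ has the required support, and
$$V:=A(Z-\mu)=\eta\sum_{i=1}^t\xi_i,\qquad \xi_i=\Pi(a_i-\mathbb Ea).$$
The $\xi_i$ are independent and centered, with covariance $\Gamma$ and norm at most $2$. It remains to bound $d_{\rm TV}(V+w,w)$.

*Step 3: truncate the likelihood ratio.* Let $\mathcal E=\{2\eta\|V\|\le1\}$. By Markov's inequality and (6), $\mathbb P(\mathcal E^c)\le4\eta^2\,\mathbb E\|V\|^2\le4\theta$. The density of $V+w$ with respect to the law of $w$ is at least
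$$\Lambda(w)=\mathbb E_V\big[\mathbf 1_{\mathcal E}\exp(\langle V,w\rangle-\|V\|^2/2)\big],$$
and $\mathbb E\Lambda=\mathbb P(\mathcal E)\ge1-4\theta$.

Let $(V',\mathcal E')$ be an independent copy of $(V,\mathcal E)$. Gaussian integration gives $\mathbb E\Lambda^2=\mathbb E[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}e^{\langle V,V'\rangle}]$. On $\mathcal E'$ we have $|\eta\langle\xi_i,V'\rangle|\le1$. Drop $\mathbf 1_{\mathcal E}$, condition on $V'$, and use $e^p\le1+p+p^2$ for $|p|\le1$. This gives
$$\mathbb E\Lambda^2\le\mathbb E\exp\big(t\eta^2V'^\top\Gamma V'\big)=\mathbb Ee^{\theta Y^2},\qquad Y=\Big\|\sum_i\Gamma^{1/2}\xi_i\Big\|.$$

*Step 4: bound the second moment.* By (6), $\mathbb EY^2\le1$, and changing one $a_i$ changes $Y$ by at most $2/\sqrt t$. McDiarmid's inequality gives $\mathbb P(Y>1+p)\le e^{-p^2/2}$ for $p\ge0$. So $(Y-1)_+^2/2$ is stochastically dominated by a standard exponential variable. Since $Y^2\le2+2(Y-1)_+^2$ and $\theta\le1/25$,
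$$\mathbb E\Lambda^2\le\frac{e^{2\theta}}{1-4\theta}\le\frac1{1-6\theta}\le1+8\theta .$$
It follows that $\mathbb E(\Lambda-1)^2\le16\theta$. Hence $d_{\rm TV}(V+w,w)\le\mathbb E(1-\Lambda)_+\le4\sqrt\theta$. ∎

The next lemma supplies the vectors $\mu$ to be imitated.

**Lemma 4 (Redundant columns).** *Let $1\le k\le m/2$. Any set of $2m$ column indices can be partitioned as $S\cup I$, with $|S|=k$, so that the following holds. For every $J\subseteq S$ and $\tau>0$, there are signs $(\varepsilon_j)_{j\in J}$ and a vector $\mu_J$ supported on $I$ with*
$$A\mu_J=\tau\sum_{j\in J}\varepsilon_jA_j,\qquad \|\mu_J\|^2\le2\tau^2|J|,\qquad \|\mu_J\|_1^2\le4m\tau^2|J| .$$

*Proof of Lemma 4.* We use the maximum-volume bound of [21, Theorem 4.2]. Given $N$ vectors spanning a space of dimension $p$, and an integer $d$ with $p\le d\le N$, one can select $d$ of them so that each other vector is a combination of the selected ones with squared coefficient norm at most $p/(d+1-p)$.

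Apply this with $N=2m$, $d=2m-k$ and $p\le m$, and let $I$ be the selected set. Each $j\in S$ then has $A_j=Ac_j$, with $c_j$ supported on $I$ and $\|c_j\|^2\le m/(m-k+1)\le2$. Over uniform random signs, the mean of $\|\sum_{j\in J}\varepsilon_jc_j\|^2$ is at most $2|J|$. Fix signs for which this bound holds, and put $\mu_J=\tau\sum_{j\in J}\varepsilon_jc_j$. The $\ell_1$ bound follows from Cauchy–Schwarz. ∎

**Lemma 5 (Imitation limits power).** *Let the support of $x$ have size $k\le s$ and be partitioned into $N\le1/(10q)$ nonempty blocks. Suppose that for each block $J$ there is a random $s$-sparse vector $X_J$, independent of $w$ and vanishing on $J$, with $d_{\rm TV}(AX_J+w,Ax+w)\le1/20$. Then every assured decoder has power at most $0.45$ at $x$.*

*Proof of Lemma 5.* Under $x$, the FDP exceeds $1/2$ when $|\hat S|>2k$. Hence $\mathbb P_x(|\hat S|>2k)\le2q$. For each block define
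$$\psi_J=\frac{|\hat S\cap J|}{|J|}\mathbf 1\{|\hat S|\le2k\}\in[0,1].$$
Under a signal vanishing on $J$, the FDP is at least $|J|\psi_J/(2k)$. Assurance therefore gives $\mathbb E\psi_J\le2kq/|J|$ under each realization of $X_J$. Averaging over $X_J$ and using the total variation bound, we get $\mathbb E_x\psi_J\le2kq/|J|+1/20$. The power at $x$ is thus at most
$$2q+\sum_J\frac{|J|}k\,\mathbb E_x\psi_J\le2q+2qN+\frac1{20}\le0.45. \qquad∎$$

*Proof of Theorem 3.* Put $N=\min\{k,\lfloor1/(10q)\rfloor\}$. Since $\lfloor1/(10q)\rfloor\ge1/(20q)$, any set of size $k$ splits into $N$ nonempty blocks of size at most $\lceil k/N\rceil\le21k_q$. Write $x_J$ for $x$ with the entries outside $J$ set to zero.

*Case $m\le s/2$.* Let $I$ index at most $m$ columns that span the range of $A$. Let $x$ equal $\tau$ on $k$ indices outside $I$, and zero elsewhere. For each block $J$, choose $\mu_J$ supported on $I$ with $A\mu_J=Ax_J$. Then $X_J=x-x_J+\mu_J$ is $s$-sparse, vanishes on $J$, and satisfies $AX_J=Ax$. Lemma 5 applies for every $\tau$.

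*Case $m>s/2$.* Now $k\le m/2$. Apply Lemma 4 to any $2m$ columns and split $S$ into blocks. On each block, give $x$ the entries $\tau\varepsilon_j$ from that lemma, so that $Ax_J=A\mu_J$. Let $Z_J$ be the vector given by Lemma 3 for $\mu_J$ and $t=\lfloor s/4\rfloor\ge s/8$. Set
$$X_J=x-x_J+Z_J. \tag{7}$$
This vector has at most $k+2t\le s$ nonzero entries. It vanishes on $J$ because $Z_J$ is supported on $I$. Finally,
$$d_{\rm TV}(AX_J+w,Ax+w)\le\frac{20m\tau^2|J|}{t^{3/2}}\le\frac{10^4\,m\tau^2k_q}{s^{3/2}}\le\frac1{20}$$
for small $c$. Lemma 5 completes the proof. ∎

### 4.3 Random Matrices and Tight Frames

The usual sensing matrices are flat. An $m\times2m$ matrix of independent standard Gaussian or sign entries has operator norm at most $C\sqrt m$ with probability at least $1-2e^{-m}$ [22, Theorem 4.4.5]. Its columns all have norm at least $\sqrt m/2$ with probability at least $1-2me^{-cm}$. After column normalization, these ensembles are therefore $O(1)$-flat with high probability.

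Every unit-norm tight frame, meaning a matrix with unit columns and $AA^\top=(n/m)I$, is $9$-flat. This follows from [23, Corollary 1.5]: if $\sum_jf_jf_j^\top=I$ and $\|f_j\|^2\le\beta$, then for every integer $p\ge1$ the indices split into $p$ parts whose partial sums have operator norm at most $(p^{-1/2}+\beta^{1/2})^2$. Take $f_j=\sqrt{m/n}\,A_j$ and $p=\lfloor n/(2m)\rfloor\ge n/(4m)$. The largest part contains at least $2m$ columns, and the corresponding submatrix of $A$ has squared norm at most $9$.

**Theorem 4 (Lower bound for flat matrices).** *If $A$ is $\kappa$-flat and $1\le k\le s/4$, then the conclusion of Theorem 3 holds whenever*
$$0<\tau^2\le\frac c{\kappa k_q}\min\Big\{\frac s{\sqrt m},\frac{s^2}m\Big\}.$$

*Proof of Theorem 4.* The case $m\le s/2$ was settled above for every $\tau$. Otherwise, apply Lemma 4 to the $2m$ columns that witness flatness, and define $x$ and its blocks as before. Only the construction of $Z_J$ changes.

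Fix $J$ and write $\mu=\mu_J$. If $\mu=0$, take $Z_J=0$. Otherwise put $\eta=100\|\mu\|_1/s$. By Lemma 4 and the hypothesis, for small $c$,
$$\kappa\eta^2\le\frac{C\kappa m\tau^2k_q}{s^2}\le1,\qquad \kappa\eta\|\mu\|\le\frac{C\kappa\sqrt m\,\tau^2k_q}s\le\frac1{50}. \tag{8}$$

Define $\bar Z$ with independent entries as follows. If $|\mu_j|\ge\eta$, set $\bar Z_j=\mu_j$. Otherwise set $\bar Z_j=\eta\operatorname{sign}(\mu_j)$ with probability $|\mu_j|/\eta$, and $\bar Z_j=0$ with the remaining probability. Then $\mathbb E\|\bar Z\|_0\le s/100$. Let $Z_J=\bar Z$ if $\|\bar Z\|_0\le s/2$, and $Z_J=0$ otherwise. By Markov's inequality, $\mathbb P(Z_J\ne\bar Z)\le1/50$.

The vector $U=(\bar Z-\mu)_I$ has independent centered entries, with $|U_j|\le\eta$ and $\mathbb EU_j^2\le\eta|\mu_j|$. By flatness we can write $w=\kappa^{-1/2}A_Ig+w'$, where $g$ is standard Gaussian and $w'\sim\mathcal N(0,I_m-A_IA_I^\top/\kappa)$ is independent of $g$. Data processing gives
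$$d_{\rm TV}(A_IU+w,w)\le d_{\rm TV}(\sqrt\kappa\,U+g,\,g).$$
Let $U'$ be an independent copy of $U$. By (8), $|\kappa U_jU_j'|\le1$. The chi-squared divergence of the pair on the right therefore satisfies
$$1+\chi^2=\prod_j\mathbb Ee^{\kappa U_jU_j'}\le\prod_j(1+\kappa^2\eta^2\mu_j^2)\le e^{1/2500}.$$
So that total variation distance is at most $\frac12\sqrt{\chi^2}\le1/50$.

The vector (7) is again $s$-sparse and vanishes on $J$, and $d_{\rm TV}(AX_J+w,Ax+w)\le2/50$. Lemma 5 completes the proof. ∎

### 4.4 Measurement Complexity

*Proof of Proposition 1.* Our parameter range gives $\lambda^2\le C\log n$, $L\le\log n$, and $\ell\le C\log(1/q)\le CsL$.

By [24, Theorem 9.2], a $p\times n$ matrix of independent uniform entries $\pm1/\sqrt p$ has $\delta_{3s}\le C\sqrt{sL/p}$ with probability at least $1-e^{-sL}$, provided this bound is below one. Suppose $r\ge C_0sL$ and $m\ge3r$, for a large absolute constant $C_0$. Three independent blocks of this kind then satisfy Assumption 1, with $\delta^2=CsL/m$, with probability at least $1-3e^{-sL}$.

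*Upper bounds.* Choose $r=\lceil C_0sL\rceil$ and fix such blocks. Then
$$\delta^2\sqrt{r\ell}\le\frac{C(sL)^{3/2}\sqrt{\log(1/q)}}m .$$
Theorem 2(c) gives the upper bound in part 4. Under the hypothesis of part 1, we have $\delta^2\sqrt{r\ell}\le\log n$ and $\delta^2\log(es)\le q$, so Theorem 2(b) gives part 1.

For the converse in part 3, choose $r=m/3$. Then (2) has independent entries $\pm1/\sqrt m$. The hypothesis gives $\delta^2\sqrt{r\ell}\le CsL\sqrt{\ell/m}\le\log n$ and $\delta^2\log(es)\le q$, and Theorem 2(b) applies again.

*Lower bounds.* Theorem 3 gives the lower bound in part 4. Next take $k=1$ and $\tau^2=2K\log n$. At $x=\pm\tau e_j$, omitting $j$ causes squared error at least $2K\log n$. A $K$-adaptive decoder therefore has power at least $0.9$ at every such signal.

If the decoder is also assured, this $\tau$ must violate the hypothesis of Theorem 3, which proves part 2. For a $\kappa$-flat matrix, Theorem 4 likewise gives
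$$\min\{s/\sqrt m,\ s^2/m\}\le C\kappa K\log n .$$
Since $\kappa K\log n\ge1$, either alternative implies the lower bound in part 3. ∎

## 5 Discussion and Conclusions

Reconstruction that adapts to the true sparsity needs nearly linearly many measurements in $s$. Requiring FDR control on the reported support as well raises the count for a fixed matrix to $s^{3/2}$, up to logarithms. With Gaussian matrices or tight frames it raises the count to at least about $s^2$. The better design concentrates energy on a few rows, which makes the residual audit more precise.

The lower bounds cover randomized decoders, including model-X knockoffs run on a realized matrix. If such a method has power above $0.45$ at all the signals described in Theorem 3, then its FDR given that matrix exceeds $q$ at some $s$-sparse signal.

The results are theoretical. We ran no experiments and did not optimize constants. The noise is Gaussian, and the blocks in (2) come from a random construction. Outside the proportional regime noted after Proposition 1, the upper and lower bounds differ by logarithmic factors, whose exact form remains open.
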